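\documentclass[a4paper,11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\SoS}{\mathrm{SoS}}
\newcommand{\set}[1]{\left\{ #1 \right\}}
\newcommand{\R}{\mathbb{R}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\title{Tight Sum-of-Squares lower bounds by interpolation\\ on Hamming balls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Kurpisz, Lepp\"anen and Mastrolilli showed that, for odd $n$, the Sum-of-Squares (SoS) hierarchy needs $\frac{n+2d-1}{2}$ levels to minimize a certain polynomial of degree $2d$ over $\set{0,1}^n$. We give a short proof of their theorem. Besides standard convex duality, it uses only the formula for the coefficients of a multilinear polynomial and Pascal's rule. It needs no symmetry reduction, representation theory or hypergeometric identities.

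We also deduce that the upper bound $\lceil\frac{n+r-1}{2}\rceil$ of Sakaue, Takeda, Kim and Ito for problems of degree $r$ is attained for all $2\le r\le n$.
\end{abstract}

\section{Introduction}

An unconstrained \emph{binary polynomial optimization problem} (BPOP) asks for the value
$$\min_{x\in\set{0,1}^n} f(x)$$
for a given real polynomial $f$. The Sum-of-Squares (SoS) hierarchy~\cite{Lasserre01,Parrilo00} bounds this value from below by a sequence of semidefinite programs, and one would like to know the level at which the bound becomes exact.

Fawzi, Saunderson and Parrilo~\cite{FSP16} proved that level $\lceil n/2\rceil$ suffices for quadratic forms in $\pm1$ variables. For an arbitrary polynomial of degree $r$, Sakaue, Takeda, Kim and Ito~\cite{STKI17} proved that level $\lceil (n+r-1)/2\rceil$ suffices. The main theorem of Kurpisz, Lepp\"anen and Mastrolilli~\cite{KLMtight} is a matching lower bound for $n=2m+1$ and $r=2d$, where $1\le d\le m$.\footnote{A second, independent result of~\cite{KLMtight} concerns the SoS rank of a polytope with no integral points. It has since been improved by Kurpisz~\cite{Kurpisz19} and is not treated here.} With $|x|=x_1+\dots+x_n$, their hard instance is
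\begin{equation}\label{eq:fd}
f_d(x)=\prod_{k=m-d+1}^{m+d}\bigl(|x|-k\bigr).
\end{equation}
They construct a solution of the relaxation at level $m+d-1$. Its feasibility follows from a partial fraction decomposition and the symmetry reduction theorem of~\cite{KLMsym}, and its objective value is computed with Dixon's identity for ${}_3F_2$ series. We know of no other proof that covers all $d$.

The case $d=1$ is the lower bound of Grigoriev~\cite{Grigoriev01} and Laurent~\cite{Laurent03}, which has been reproved several times~\cite{BGP16,KM22,KLMsym,LPWY16,Potechin17}. Each of these later proofs rests on a structure theorem for the action of the symmetric group on polynomials or on moment matrices.

The closest to ours is the proof of Blekherman, Gouveia and Pfeiffer~\cite[Lemma~3.3 and Theorem~3.4]{BGP16}. They decompose the functions on the hypercube into Specht modules, and deduce that a low degree polynomial vanishing on the layer $|x|=k$ is divisible by $|x|-k$, with a quotient of smaller degree. They then divide a supposed SoS certificate and reach a contradiction with the degree of the indicator function of the layer. Related arguments, based on Blekherman's decomposition of symmetric sums of squares, are given by Lee, Prakash, de Wolf and Yuen~\cite[Theorem~2.5]{LPWY16} and by Ye, Huang, Li and Zheng~\cite{YHLZ26}. The division lemma of~\cite{BGP16} and Blekherman's decomposition are both stated for degrees at most $n/2$, whereas $m+d-1>n/2$ as soon as $d\ge2$.

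\paragraph*{Our Results.}
We give an elementary proof of the theorem of~\cite{KLMtight} for all $d$ at once (Theorem~\ref{thm:main}). If $f_d=\sum_i p_i^2$ with $\deg p_i\le m+d-1$, then $p_i=f_dq_i$ with $\deg q_i\le m-d$. Hence $\sum_i p_iq_i$ has degree at most $n-2$. But this sum is the indicator function of $\set{f_d\ne0}$, which has a nonzero coefficient in degree $n-1$.

The plan of dividing the certificate and ending at an indicator function comes from~\cite{BGP16}. Two observations allow us to carry it out without any structure theorem. First, division by all $2d$ factors together is just interpolation on a Hamming ball. Second, the crude bound on $\deg q_i$ that interpolation provides is enough, if $q_i$ is multiplied by $p_i$ instead of being squared.

As a complement, we show by two short reductions that the bound of~\cite{STKI17} is tight for all $2\le r\le n$ (Corollary~\ref{cor:all}). The tightness result of~\cite{KLMtight}, also recorded in~\cite{SL20}, covers odd $n$ and even $r$.

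\section{The Sum-of-Squares hierarchy}

Let $N=\set{1,\dots,n}$, and let $x_I\in\set{0,1}^n$ be the incidence vector of $I\subseteq N$. All identities between polynomials are identities of functions on the hypercube. Every function $p:\set{0,1}^n\to\R$ has a unique multilinear expansion, whose coefficients are given by M\"obius inversion:
\begin{equation}\label{eq:moebius}
p(x)=\sum_{J\subseteq N}c_J\prod_{j\in J}x_j,
\qquad
c_J=\sum_{I\subseteq J}(-1)^{|J|-|I|}\,p(x_I).
\end{equation}
We write $\deg p$ for the degree of this expansion. Replacing $x_j^2$ by $x_j$ never raises the degree, so $\deg(pq)\le\deg p+\deg q$.

\begin{definition}\label{def:sos}
The level $t$ relaxation $\SoS_t(f)$ minimizes $\sum_{I\subseteq N}y_If(x_I)$ over all real vectors $(y_I)_{I\subseteq N}$ such that
\begin{align}
\sum_{I\subseteq N}y_I&=1,\label{eq:norm}\\
\sum_{I\subseteq N}y_I\,p(x_I)^2&\ge0\qquad\text{whenever }\deg p\le t.\label{eq:psd}
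\end{align}
\end{definition}

This is Definition~1 of~\cite{KLMtight}, with the moment matrix written as a quadratic form in the coefficients of $p$. A solution that is feasible at level $t$ is feasible at all lower levels.

Let $\Sigma_t$ be the convex cone of finite sums $\sum_ip_i^2$ with $\deg p_i\le t$. The following duality statement is standard, and we prove it for completeness.

\begin{lemma}\label{lem:duality}
If $f\notin\Sigma_t$, then $\SoS_t(f)$ has a feasible solution of negative value.
\end{lemma}

\begin{proof}
The squares $p^2$ with $\deg p\le t$ and $\sum_xp(x)^2=1$ form a compact set. Its convex hull is compact, does not contain $0$, and generates the cone $\Sigma_t$. Hence $\Sigma_t$ is closed, and a hyperplane separating it from $f$ gives a vector $y$ satisfying~\eqref{eq:psd} and $\sum_Iy_If(x_I)<0$. Taking $p=1$ shows that $\sum_Iy_I\ge0$. A small increase of $y_\emptyset$ makes this sum positive and preserves the two previous properties. Rescaling then gives~\eqref{eq:norm}.
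\end{proof}

\subsection{Interpolating on a Hamming ball}

Let $B_s=\set{x\in\set{0,1}^n:|x|\le s}$. Our tool is the following folklore fact.

\begin{lemma}\label{lem:ball}
For $0\le s\le n$, every function $B_s\to\R$ has exactly one extension to $\set{0,1}^n$ of degree at most $s$.
\end{lemma}

\begin{proof}
For existence, take any extension and delete its monomials of degree greater than $s$, all of which vanish on $B_s$. For uniqueness, note that~\eqref{eq:moebius} expresses each $c_J$ with $|J|\le s$ through values on $B_s$.
\end{proof}

\section{Tightness of the SoS upper bound for odd $n$ and even degree}

In this section $n=2m+1$ and $1\le d\le m$. The polynomial $f_d$ of~\eqref{eq:fd} vanishes on the $2d$ middle layers
$$M=B_{m+d}\setminus B_{m-d}.$$
At every other point of the hypercube its $2d$ factors are nonzero and have the same sign, so $f_d$ is positive there. In particular, its minimum is $0$.

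\begin{theorem}[\cite{KLMtight}]\label{thm:main}
Let $n=2m+1$ and $1\le d\le m$. Then $f_d\notin\Sigma_{m+d-1}$. Consequently, $\SoS_t(f_d)$ has a feasible solution of negative value for every $t\le m+d-1$, and at least $m+d=\lceil\frac{n+2d-1}{2}\rceil$ levels are needed to find the minimum of $f_d$.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:main}}

We first show how to divide by $f_d$.

\begin{lemma}\label{lem:division}
If $p$ vanishes on $M$ and $\deg p\le m+d$, then $p=f_d\,q$ for some $q$ with $\deg q\le m-d$.
\end{lemma}

\begin{proof}
Since $f_d$ has no zero in $B_{m-d}$, Lemma~\ref{lem:ball} gives a function $q$ of degree at most $m-d$ that equals $p/f_d$ on $B_{m-d}$. The functions $p$ and $f_dq$ agree on $B_{m-d}$ and both vanish on $M$, so they agree on $B_{m+d}$. Both have degree at most $m+d$, so they are equal by Lemma~\ref{lem:ball}.
\end{proof}

Next we compute one coefficient of the indicator function $\mathbf 1_M$.

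\begin{lemma}\label{lem:indicator}
We have $\deg\mathbf 1_M\ge2m$.
\end{lemma}

\begin{proof}
By~\eqref{eq:moebius}, the coefficient of $x_1\cdots x_{2m}$ in $\mathbf 1_M$ is
$$
\sum_{k=m-d+1}^{m+d}(-1)^k\binom{2m}{k}
=(-1)^{m+d}\left[\binom{2m-1}{m+d}-\binom{2m-1}{m-d}\right],
$$
where the sum telescopes by Pascal's rule. This is nonzero because $\binom{2m-1}{m+d}=\frac{m-d}{m+d}\binom{2m-1}{m-d}$ and $1\le d\le m$.
\end{proof}

Now suppose that $f_d=\sum_ip_i^2$ with $\deg p_i\le m+d-1$. Since $f_d$ vanishes on $M$, so does every $p_i$. By Lemma~\ref{lem:division} we can write $p_i=f_dq_i$ with $\deg q_i\le m-d$. The function $h=\sum_ip_iq_i$ satisfies
$$\deg h\le(m+d-1)+(m-d)=2m-1.$$
On $M$ we have $h=0$, because every $p_i$ vanishes there. Outside $M$ we have $h=1$, because $f_dh=\sum_ip_i^2=f_d$. Thus $\mathbf 1_M=1-h$ has degree at most $2m-1$, contradicting Lemma~\ref{lem:indicator}.

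Hence $f_d\notin\Sigma_{m+d-1}$, and Lemma~\ref{lem:duality} gives the rest of the theorem. \qed

\section{Tightness for the remaining values of $n$ and $r$}

The parity conditions on the number of variables and on the degree can now be removed. Nothing in this section is needed for Theorem~\ref{thm:main}.

\begin{corollary}\label{cor:all}
For all $2\le r\le n$, there is a BPOP of degree $r$ in $n$ variables for which the SoS hierarchy needs at least $\lceil\frac{n+r-1}{2}\rceil$ levels to find the minimum.
\end{corollary}

\begin{proof}
Put $t=\lceil\frac{n+r-1}{2}\rceil-1$. By Lemma~\ref{lem:duality}, it suffices to find a function of degree $r$ with minimum $0$ that is not in $\Sigma_t$.

\smallskip\noindent\textbf{Even degree.}
Let $r=2d$. In at least $2d$ variables the product in~\eqref{eq:fd} has degree exactly $2d$, since its coefficient of $x_1\cdots x_{2d}$ is $(2d)!$. So Theorem~\ref{thm:main} settles the case of odd $n$.

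For $n=2m$ we have $t=m+d-1$. Let $g$ be obtained from $f_d$ by setting $x_{2m+1}=0$. It has degree $2d$ and minimum $0$. We pass to the $\pm1$ variables $z_j=1-2x_j$ for $j\le2m$ and $w=1-2x_{2m+1}$, which preserves degrees. The function $f_d$ is invariant under $|x|\mapsto2m+1-|x|$, that is, under $(z,w)\mapsto(-z,-w)$. If $g=\sum_ip_i^2$ with $\deg p_i\le t$, then
$$f_d(z,w)=f_d(wz,1)=g(wz)=\sum_i\bigl(w^tp_i(wz)\bigr)^2.$$
A monomial $\prod_{j\in J}z_j$ of $p_i$ becomes $w^{t+|J|}\prod_{j\in J}z_j$. Since $w^2=1$, this has degree $t$ if $|J|=t$, and degree at most $|J|+1\le t$ otherwise. So $f_d\in\Sigma_t$, contradicting Theorem~\ref{thm:main}.

\smallskip\noindent\textbf{Odd degree.}
Let $r\ge3$ be odd. The even case gives a function $g(x_1,\dots,x_{n-1})$ of degree $r-1$ and minimum $0$ that is not in $\Sigma_{t-1}$. Then $x_ng$ has degree $r$ and minimum $0$. Suppose that $x_ng=\sum_ip_i^2$ with $\deg p_i\le t$. Each $p_i$ vanishes when $x_n=0$, so $p_i=x_nq_i(x_1,\dots,x_{n-1})$ with $\deg q_i\le t-1$. Setting $x_n=1$ gives $g=\sum_iq_i^2\in\Sigma_{t-1}$, a contradiction.
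\end{proof}

For $r=2$ and even $n$, the corollary gives an instance that needs $n/2+1$ levels. This is consistent with~\cite{FSP16}, because that instance has linear terms in the $\pm1$ variables.

\medskip
\textbf{Open question.} The construction in~\cite{KLMtight} yields an explicit solution at level $m+d-1$ together with its objective value. Our solution comes from a separating hyperplane, so we learn only that its value is negative, which is what the theorem asserts. Can the interpolation argument be made quantitative enough to determine the optimal value of $\SoS_{m+d-1}(f_d)$?

\end{document}
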